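# The Power Penalty of Separation in Broadcasting Correlated Gaussians

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two Gaussian sources with correlation $0<\rho<1$ are sent over a two-receiver Gaussian broadcast channel, and each receiver estimates one of them under squared error. The power of separate source and channel coding is compared with that of the best joint code. Whenever there is at least one channel use per source pair, the supremum of their ratio over all noise levels and distortions is shown to be exactly $1+\rho$. The bandwidth condition cannot be dropped: under sufficiently strong compression, a new hybrid scheme beats separation by a larger factor. A new converse shows that the supremum over all bandwidth ratios is nevertheless strictly below 2, and equals $1+\Theta(\rho)$ as $\rho\to0$. The exact factor under compression is left open.

## I. Introduction

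Suppose that a transmitter observes two correlated Gaussian sources and serves two receivers over a Gaussian broadcast channel, with one source intended for each. When the bandwidth ratio $\kappa$ equals 1, the optimal tradeoff between power and distortion is known. It is attained by uncoded transmission in one regime [3] and by a hybrid digital/analog (HDA) scheme in the other [4]. For $\kappa\ne1$, the tradeoff is not known in general.

Gao and Tuncel [1] computed the least power needed by separate source and channel codes, using the successive coding region of [5], and continued this study in [2]. In [1], the ratio of that power to the optimum is shown to approach 1 in two near-lossless limits. It is also bounded in a low-distortion region, but the bound grows without limit as $\kappa\to0$. On the other hand, a factor of 2 always suffices, because at twice the power superposition coding delivers to each receiver its original point-to-point capacity. A version of this observation appears in [6]. The factor 2 ignores the correlation, although separation loses nothing for independent sources.

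Finer comparisons require outer bounds. Following Reznic, Feder and Zamir [7], the bounds in [6], [8] and [9] introduce auxiliary variables generated from the source. That of Song, Chen and Tian [8] is the closest to our needs. Such bounds are weak under bandwidth compression: for a single source, the bound of [6], [7] is then no better than the point-to-point bound [10].

In this paper, we ask how much power separation can cost *at a given correlation*. We first show that the answer is exactly $1+\rho$ for every $\kappa\ge1$. We then prove a bound that holds for all $\kappa$, using auxiliary variables built from the weak receiver's decoder. Finally, we show that the factor $1+\rho$ is exceeded under strong compression, by a scheme that chooses which samples to send in analog form after seeing the source.

Section II defines the problem. Section III contains the exact factor and the uniform bound. Section IV compares separation-based schemes and presents the new hybrid scheme.

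## II. Preliminaries

The source $S=(S_1,S_2)$ consists of $k$ i.i.d. zero-mean Gaussian pairs with unit variances and correlation $\rho\in(0,1)$. We write

$$S_1=\rho S_2+\tau S_\perp,\qquad \tau=\sqrt{1-\rho^2},\qquad t=\rho/\tau,$$

where $S_\perp$ is standard Gaussian and independent of $S_2$. For random vectors, $\langle Y,Y'\rangle=\mathbb E\sum_jY(j)Y'(j)$ and $\|Y\|^2=\langle Y,Y\rangle$. Logarithms are natural, and $G$ denotes a standard Gaussian vector independent of the source and the channel noise.

The encoder maps $S$ to $U\in\mathbb R^n$ with $\|U\|^2\le nP$. We put $\kappa=n/k$ and $b=1/\kappa$. Receiver $i$ observes $V_i=U+W_i$, where $W_i$ is white Gaussian noise of variance $N_i$ and $N_1>N_2>0$. It forms an estimate with $\|S_i-\hat S_i\|^2\le kD_i$, where $0<D_i<1$. Let $P_{\rm opt}$ be the infimum of $P$ over all such codes with ratio $\kappa$. Put $N_0=N_1-N_2$ and $\delta=1-D_1$.

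A separate code sends a common message at rate $R_1$ and a refinement at rate $R_2$. With $X_1=e^{2R_1}$ and $X_2=e^{2(R_1+R_2)}$, the power it needs is [1, Lemma 2]

$$\Pi(X_1,X_2)=N_0(X_1^b-1)+N_2(X_2^b-1).\tag{1}$$

Let $P_{\rm sep}$ be the minimum of (1) over the rate pairs achieving $(D_1,D_2)$.

If $D_2\ge1-\rho^2\delta$, a description of $S_1$ serves both receivers, and $P_{\rm sep}=P_{\rm opt}=N_1(D_1^{-b}-1)$. We call all other pairs *nontrivial*. For these, by [5] and [1, Lemma 1], $P_{\rm sep}$ is the minimum of (1) over

$$X_1=\frac{1-\rho^2}{\Delta},\qquad X_2=X_1\frac{1-\nu^2\delta}{D_2},\qquad \Delta=1-\rho^2-\delta(1-2\nu\rho+\nu^2),\tag{2}$$

where $\rho\le\nu\le\min\{1/\rho,\rho/\delta,\nu^*\}$ and $\nu^*=\sqrt{(1-D_2)/\delta}$.

The choice $\nu=\rho$ quantizes $S_1$ and then describes $S_2$ given the result. It comes from [4] and is called Scheme C in [1]. It has

$$X_1=\frac1{D_1},\qquad X_2=\frac{1-\rho^2\delta}{D_1D_2}.\tag{3}$$

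We denote its power by $P_C$, with $P_C=P_{\rm sep}$ for trivial pairs.

The quantities of interest are

$$\Gamma_\kappa(\rho)=\sup_{N_1,N_2,D_1,D_2}\frac{P_{\rm sep}}{P_{\rm opt}},\qquad \Gamma^*(\rho)=\sup_\kappa\Gamma_\kappa(\rho).$$

We will often use the maximum-entropy bound. For $Y\in\mathbb R^k$ and any function $f$,

$$h(Y|V)\le h_0+\frac k2\ln\frac{\|Y-f(V)\|^2}{k}\le h_0+\frac{\|Y-f(V)\|^2-k}{2},\tag{4}$$

where $h_0=\frac k2\ln2\pi e$.

## III. Main Results

We begin with a form of Bergmans' argument [11] that allows a virtual receiver between the two real ones. Let $Z_\theta$, $0\le\theta\le1$, be an independent Brownian motion in $\mathbb R^n$ with covariance $\theta N_0I$, and put $Y_\theta=V_2+Z_\theta$. Only the marginal channels matter, so we may take $V_1=Y_1$.

**Lemma 1.** *If $(T,V_2)$ is independent of $Z$ and $I(T;V_2)<\infty$, then*

$$\theta N_0+N_2e^{\frac2n[I(S;V_2)-I(T;V_2)]}\le(P+N_2+\theta N_0)\,e^{-\frac2nI(T;Y_\theta)}.\tag{5}$$

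*In particular, let $T_1,T_2$ be generated from $S$ independently of the noise. If $I(T_1;V_1)\ge\frac k2\ln L_1$ and $I(T_2;V_2|T_1)\ge\frac k2\ln(L_2/L_1)$, then $P\ge\Pi(L_1,L_2)$.*

*Proof.* We have $h(V_2|T)=h(W_2)+I(S;V_2)-I(T;V_2)$. By the conditional entropy power inequality, the left side of (5) is therefore at most $\frac1{2\pi e}e^{2h(Y_\theta|T)/n}$. By the power constraint, this is at most the right side. For the second claim, take $\theta=1$ and $T=T_1$, and note that $I(S;V_2)-I(T_1;V_2)\ge I(T_2;V_2|T_1)$. ∎

Our first result determines the penalty for matched and expanded bandwidth.

**Theorem 1.** *Let $0<\rho<1$. For every $\kappa$, $\Gamma_\kappa(\rho)\ge1+\rho$. If $\kappa\ge1$, then*

$$P_{\rm sep}\le P_C\le(1+\rho)P_{\rm opt}$$

*for all noise levels and distortions, and hence $\Gamma_\kappa(\rho)=1+\rho$.*

*Proof.* For the lower bound, send $\min\{k,n\}$ samples of $S_1+S_2$ uncoded, with equal energies and total energy $nP$. The squared correlation between $S_i$ and $S_1+S_2$ is $(1+\rho)/2$. As $P\to0$, linear estimation thus gives

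$$1-D_i=\frac{1+\rho}2\cdot\frac{\kappa P}{N_i}\,(1+o(1)).$$

Every separate code has $X_i\ge1/D_i$, and $D^{-b}-1\ge b(1-D)$. By (1),

$$\liminf_{P\to0}\frac{P_{\rm sep}}P\ge(1+\rho)\Big(1-\frac{N_2}{2N_1}\Big).$$

Letting $N_2/N_1\to0$ proves the first claim.

For the upper bound, fix a code of power $P$ achieving a nontrivial pair. As in [8], take $T_1=S_1+\zeta_1G$ and $T_2=S_2-\zeta_2G$. We have

$$I(T_1;V_1)\ge h(T_1)-h(T_1-\hat S_1),\qquad I(T_2;V_2|T_1)\ge h(T_2|T_1)-h(T_2-\hat S_2).$$

Lemma 1 and (4) then give $P\ge\Pi(L_1,L_2)$, where

$$L_1=\frac{1+\zeta_1^2}{D_1+\zeta_1^2},\qquad L_2=\frac{1-\rho^2+\zeta_1^2+2\rho\zeta_1\zeta_2+\zeta_2^2}{(D_1+\zeta_1^2)(D_2+\zeta_2^2)}.$$

Choose

$$\zeta_1=\sqrt{\rho D_1},\qquad \zeta_2=\frac{\rho\zeta_1}{M-1},\qquad M=\rho D_1+\frac{1-\rho^2\delta}{D_2}>1.$$

We claim that, with $X_i$ as in (3),

$$L_i-1\ge\frac{X_i-1}{1+\rho},\qquad i=1,2.\tag{6}$$

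For $i=1$ this is an equality. For $i=2$ it says that the numerator of $L_2$ is at least $M(D_2+\zeta_2^2)$. With $\delta_2=1-D_2$, the difference between these two quantities is

$$\rho D_1\Big(\delta_2-\rho+\frac{\rho^2}{M-1}\Big).$$

This is nonnegative if $\delta_2\ge\rho$. It is also nonnegative if $\delta_2<\rho$, because $M-1\le\rho+\delta_2/D_2$ and

$$(\rho-\delta_2)\Big(\rho+\frac{\delta_2}{D_2}\Big)=\rho^2-\frac{(1-\rho)\delta_2^2}{D_2}\le\rho^2.$$

This proves (6).

For $b\le1$, the function $(1+x)^b-1$ is increasing and concave, and vanishes at 0. So (6) implies $L_i^b-1\ge(X_i^b-1)/(1+\rho)$, and hence $P\ge P_C/(1+\rho)$. ∎

*Remark 1.* The worst case is approached at vanishing power, the opposite extreme from the optimality results of [1]. For $\kappa\ge1$, the penalty is 0.79 dB at $\rho=0.2$ and 2.55 dB at $\rho=0.8$.

Under compression, the concavity step fails, and we need two more lemmas. The first bounds the entropy of a vector through noisy observations of an approximation to it.

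**Lemma 2.** *Let $A$ be a nondegenerate Gaussian vector in $\mathbb R^k$, let $C$ be any square-integrable vector jointly distributed with it, and let $G$ be independent of both. Then*

$$h(A)\le h_0+\frac{\|A-C\|^2-k}2+\int_0^1I(C;C+\sigma G)\,d\sigma.$$

This is an integrated form of the evolution variational inequality for the heat flow (see [12]), and we do not claim it as new. Related bounds on Gaussian width appear in [13]. A short proof is given in Appendix A.

The second lemma selects a successive code and coordinates adapted to it. We write $\bar w=1-w$.

**Lemma 3.** *For every nontrivial pair there are a point $(X_1,X_2)$ of the family (2) and a number $w\in(0,1)$ with the following properties.*

*(i) Let $\tilde P=\Pi(X_1,X_2)$. After possibly lowering $N_2$ to a positive value that leaves $\tilde P$ unchanged,*

$$N_0X_1^b=w(\tilde P+N_1),\qquad N_2X_2^b=\bar w(\tilde P+N_1).\tag{7}$$

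*(ii) There is an invertible linear transform $(A,B)$ of $(S_1,S_2)$, with $A$ a multiple of $S_2$, such that*

$$h(A,B)=2h_0+\tfrac k2\ln X_1,\qquad h(B|A)=h_0+\tfrac k2\ln(D_2X_2).\tag{8}$$

*(iii) There are $\alpha,\beta>0$ with $\alpha/\beta\le t/w$ such that*

$$w\|A-\alpha F\|^2+\|B-\beta F\|^2\le(1+w)k\tag{9}$$

*whenever $\|F\|^2=k$ and $\langle S_1,F\rangle\ge k\sqrt\delta$.*

The proof is in Appendix B. We can now bound the penalty uniformly in the bandwidth ratio.

**Theorem 2.** *For every $0<\rho<1$,*

$$\Gamma^*(\rho)\le\rho+\exp\frac{\pi\rho}{\sqrt{1-\rho^2}}\qquad\text{and}\qquad\Gamma^*(\rho)<2.$$

*Proof.* By Theorem 1 we may assume $\kappa<1$. Fix a code of power $P$ achieving a nontrivial pair, and put $s=P/N_1$. Write $\hat S_1=cF$ with $c>0$ and $\|F\|^2=k$. The distortion constraint gives $2c\langle S_1,F\rangle\ge k(\delta+c^2)$, so $\langle S_1,F\rangle\ge k\sqrt\delta$.

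*Step 1: a bound for small $s$.* Let

$$x=\langle S_2,F\rangle/k,\qquad y=\langle S_\perp,F\rangle/k,\qquad z=\rho x+\tau y\ge\sqrt\delta.$$

The average second-moment matrix of $(S_2-xF,\,S_\perp-yF)$ has determinant $1-x^2-y^2$. Since $I(S;V_1)\le\frac n2\ln(1+s)$, it follows that $(1-x^2-y^2)^{-1}\le(1+s)^\kappa$.

Apply Lemma 1 with $T_1=S_\perp$, $T_2=S_2$, $L_1=1/(1-y^2)$ and $L_2=L_1/D_2$. Comparing the result with $P_{\rm sep}\le\Pi(1/D_1,1/(D_1D_2))$ gives

$$P_{\rm sep}+N_1\le(P+N_1)\Big(\frac{1-y^2}{D_1}\Big)^b.$$

As a quadratic form in $(x,y)$, $z^2-y^2$ has eigenvalues $\pm\rho$. Also $z^2\le x^2+y^2$. Hence

$$\frac{1-y^2}{D_1}\le\frac{1-y^2}{1-z^2}\le1-\rho+\frac\rho{1-x^2-y^2}\le1-\rho+\rho(1+s)^\kappa\le(1+\rho s)^\kappa,$$

where the last step uses concavity of $u^\kappa$. Therefore

$$P_{\rm sep}/P\le1+\rho+\rho s.\tag{10}$$

*Step 2: auxiliary variables built from the decoder.* Apply Lemma 3. Lowering $N_2$ only helps receiver 2, so we work with the modified channel from now on. It suffices to bound $\tilde P$, which is at least the original $P_{\rm sep}$.

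Define $e_A,e_B,\lambda$ by

$$ne_A=\|A-\alpha F\|^2-k,\qquad ne_B=\|B-\beta F\|^2-k,\qquad h(B|V_2)=h_0+\tfrac n2(e_B-\lambda).$$

By (9), $we_A+e_B\le0$.

Let $F_\theta=\mathbb E[F|Y_\theta]$. Thus $F_0$ is the strong receiver's prediction of the weak receiver's scaled estimate. Put $v=\|F-F_0\|^2$. For $0<\sigma\le1$, set

$$T_\sigma=(B,\ \alpha F_0+\sigma G),\qquad \theta=\theta(\sigma)=\Big(1+\frac{\alpha^2}{\beta^2\sigma^2}\Big)^{-1}.$$

Given $V_2$, the vector $F$ is a function of $Z_1$, and $F_\theta$ is its conditional mean given $Z_\theta$. The maximal correlation of the Gaussian pair $(Z_\theta,Z_1)$ is $\sqrt\theta$, so

$$\|F_\theta-F_0\|^2\le\theta v.$$

Both $F-F_0$ and $F_\theta-F_0$ are orthogonal to all square-integrable functions of $(S,V_2)$. Consequently,

$$\|B-\beta F_\theta\|^2\le\|B-\beta F\|^2-\beta^2(1-\theta)v.$$

Two applications of (4) now give

$$h(B|Y_\theta)-h(B|V_2)\le\frac{n\lambda}2-\frac{\beta^2(1-\theta)v}2,$$

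$$h(\alpha F_0+\sigma G\,|\,Y_\theta)-h(\sigma G)\le\frac{\alpha^2\theta v}{2\sigma^2}.$$

When these are added, the terms in $v$ cancel by the choice of $\theta$. Since $h(T_\sigma|V_2)=h(B|V_2)+h(\sigma G)$, we obtain

$$0\le I(T_\sigma;V_2)-I(T_\sigma;Y_\theta)\le n\lambda/2.\tag{11}$$

Define

$$g_2=e^{\frac2nI(S;V_2)-\lambda},\qquad p=P-N_2(g_2-1).$$

Then $N_0+p+N_2g_2=P+N_1$. Also $p\ge0$, because $\lambda\ge0$ and $I(S;V_2)\le\frac n2\ln(1+P/N_2)$. Substituting (11) into (5) and rearranging gives

$$N_0\,e^{\frac2nI(T_\sigma;V_2)-\lambda}\le N_0+p/\theta(\sigma).\tag{12}$$

*Step 3: the rates of the successive code.* We have $I(A;V_2)\ge\frac k2\ln(1/D_2)$ and $h(B|A)\le I(B;V_2|A)+h(B|V_2)$. With (8), these give

$$X_2^b\le e^{e_B}g_2.\tag{13}$$

Define $g_1=X_1^be^{-e_A-e_B}$. From $h(A,B)\le I(S;V_1)+h(A|V_1)+h(B|V_1)$, together with (4) and (8),

$$g_1\le1+P/N_1.\tag{14}$$

For a second bound on $g_1$, apply Lemma 2 conditionally on $B$, with $C=\alpha F_0$. Since $\|A-\alpha F_0\|\le\|A-\alpha F\|$,

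$$h(A|B)\le h_0+\frac{ne_A}2+\int_0^1I(V_2;\alpha F_0+\sigma G\,|\,B)\,d\sigma.$$

Add $h(B)=h_0+\frac n2(e_B-\lambda)+I(V_2;B)$ to both sides. The two mutual informations sum to $I(T_\sigma;V_2)$, so (8) and (12) yield

$$N_0g_1\le\exp\int_0^1\ln\big(N_0+p/\theta(\sigma)\big)\,d\sigma.\tag{15}$$

Finally, (7), (13) and $we_A+e_B\le0$ give

$$\tilde P+N_1=\Big(\frac{N_0X_1^b}w\Big)^w\Big(\frac{N_2X_2^b}{\bar w}\Big)^{\bar w}\le\Big(\frac{N_0g_1}w\Big)^w\Big(\frac{N_2g_2}{\bar w}\Big)^{\bar w}.\tag{16}$$

*Step 4: the explicit bound.* Since $\alpha/\beta\le t/w$,

$$w\int_0^1\ln\frac1{\theta(\sigma)}\,d\sigma\le\Phi(w):=\int_0^w\ln\Big(1+\frac{t^2}{u^2}\Big)du\le\pi t.$$

Use $N_0+p/\theta\le(N_0+p)/\theta$ in (15), and apply the weighted arithmetic–geometric mean inequality to (16). This gives $\tilde P+N_1\le e^{\Phi(w)}(P+N_1)$, and so

$$P_{\rm sep}/P\le e^{\Phi(w)}+\big(e^{\Phi(w)}-1\big)/s.\tag{17}$$

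If $\rho s\le e^{\pi t}-1$, use (10). Otherwise use (17). In both cases $P_{\rm sep}/P\le\rho+e^{\pi t}$.

*Step 5: the strict inequality.* Suppose that $P_{\rm sep}/P\ge2-o(1)$ along a sequence of channels and codes, scaled so that $P=1$. By (10), $s$ stays away from 0, so $N_0$ is bounded. By (17), $w$ then stays away from 0, so $\int_0^1\theta(\sigma)^{-1/4}d\sigma$ is bounded.

Applying the arithmetic–geometric mean inequality directly to (16) gives

$$\tilde P\le1-p+N_0(g_1-1).$$

By (14), $N_0(g_1-1)\le1$. Hence $p\to0$ and $N_0(g_1-1)\to1$. But (15) and Jensen's inequality give

$$N_0g_1\le\Big(N_0^{1/4}+p^{1/4}\int_0^1\theta(\sigma)^{-1/4}d\sigma\Big)^4=N_0+o(1),$$

which is a contradiction. ∎

*Remark 2.* The explicit bound is meant for weak correlation, and is below 2 only for $\rho$ up to about 0.18. Theorem 1 shows that its linear order in $\rho$ is correct.

## IV. Performance Comparison

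### A. Separation-based schemes

For $\kappa\ge1$, Theorem 1 shows that Scheme C and optimal successive coding have the same worst-case penalty. Under compression they behave very differently. By [1, Theorem 3], the ratio $P_C/P_{\rm sep}$ can approach $(1+\rho^2)^{1/\kappa}$, which is unbounded as $\kappa\to0$. The freedom to choose $\nu$ is therefore essential in Theorem 2.

### B. Hybrid digital/analog schemes

The lower bound $1+\rho$ holds for every $\kappa$, so one might expect it to be always tight. We now show that it is not. Let $H(w)=-w\ln w-\bar w\ln\bar w$.

**Theorem 3.** *For every $0<\rho<1$, as $m\to\infty$ through the integers,*

$$\liminf_{m\to\infty}\Gamma_{1/m}(\rho)\ \ge\ \max_{0<w<1}\ e^{H(w)}\Big(1+\frac{w(1-\rho^2)}{\rho^2}\Big)^{-w}\ >\ 1+\rho.$$

The scheme layers digital and analog signals, as in [14], but the analog samples are not fixed in advance. From each group $\mathbf S$ of $m$ source pairs, the encoder picks one whose components are unusually large and unusually correlated. It sends the position digitally and the value of $S_2$ essentially uncoded. That value is what the strong receiver wants, and because of the selection it also tells the weak receiver a good deal about $S_1$. Describing a source by the positions of extreme samples is an idea used in [15], and our selection rule is a likelihood encoder [16].

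We use the following instance of layered hybrid coding [17], [18]. Appendix C proves it for our continuous alphabets.

**Lemma 4.** *Let $\kappa=1/m$. Let $K,Q$ be jointly distributed with $\mathbf S$, and let a single channel input $U$ be a function of $(K,Q)$. Let the estimates of the group at receivers 1 and 2 be functions of $(K,V_1)$ and of $Q$, respectively. Assume that the input and the estimates are square-integrable and that*

$$I(K;\mathbf S)<I(K;V_1),\qquad I(Q;\mathbf S|K)<I(Q;V_2|K).\tag{18}$$

*Then codes exist whose power and distortions are arbitrarily close to those of this single-letter system.*

*Proof of Theorem 3.* Fix $w\in(0,1)$ and $\Lambda>0$, and set

$$N_1=1,\qquad \omega=\frac wt,\qquad \eta=\frac w{w+\omega^2}=\frac1{1+w/t^2}.$$

*Step 1: selection.* Let $\gamma$ be the standard Gaussian law of one pair $(S_2,S_\perp)$. Let $q$ be the law under which $S_2\sim\mathcal N(0,\Lambda)$ and $S_\perp-\omega S_2\sim\mathcal N(0,1)$ are independent. Then

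$$2D(q\|\gamma)=(1+\omega^2)\Lambda-1-\ln\Lambda.$$

Let $r$ be $dq/d\gamma$ clipped to $[1/L,L]$, and let $r_j$ be its value at the $j$th pair of the group. Choose $J=j$ with probability $r_j/\sum_ir_i$. Put $\xi=mr_1/\sum_ir_i$. By symmetry, for any polynomial $f$,

$$\mathbb Ef(S(J))=\mathbb E[\xi f(S(1))],\qquad I(J;\mathbf S)=\mathbb E[\xi\ln\xi].$$

For fixed $L$, the variable $\xi$ is bounded and tends almost surely to $r_1/\mathbb Er_1$. Apply dominated convergence, first in $m$ and then in $L$. If $L$ grows slowly enough with $m$, we get

$$\Lambda_m:=\mathbb ES_2(J)^2\to\Lambda,\qquad \mathbb E[S_1(J)S_2(J)]\to(\rho+\tau\omega)\Lambda,\qquad I(J;\mathbf S)\to D(q\|\gamma).$$

*Step 2: transmission.* Put $\epsilon=m^{-2}$ and

$$Q(j)=S_2(j)+\sqrt\epsilon\,G(j)\quad(1\le j\le m),\qquad U=U_c+\frac{Q(J)}{\sqrt\eta},\qquad K=(J,U_c).$$

Here $U_c\sim\mathcal N(0,P-P_a)$ is independent of $(\mathbf S,J,Q)$, and $P_a=(\Lambda_m+\epsilon)/\eta$.

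Gaussian noise is the worst additive noise for a Gaussian input, so $I(K;V_1)\ge\frac12\ln\frac{P+1}{P_a+1}$. The first condition in (18) therefore holds if we choose

$$P+1=(P_a+1)e^{2I(J;\mathbf S)+\epsilon}\ \longrightarrow\ \frac{\Lambda+\eta}{\Lambda\eta}\,e^{(1+\omega^2)\Lambda-1}.\tag{19}$$

For the second condition, note that

$$I(Q;\mathbf S|K)=h(Q|J)-\tfrac m2\ln(2\pi e\epsilon),\qquad I(Q;V_2|K)\ge h(Q(J)|J)-\tfrac12\ln(2\pi e\eta N_2).$$

The $m-1$ unselected coordinates of $Q$ have total second moment $m-\Lambda_m+(m-1)\epsilon$. Bounding their entropy by (4) gives

$$2\big[I(Q;\mathbf S|K)-I(Q;V_2|K)\big]\le1-\Lambda_m+(m-1)\epsilon+\ln(\eta N_2\epsilon^{-m}).$$

This is negative for $N_2=\epsilon^m\eta^{-1}e^{\Lambda_m-1-m\epsilon}$, a value that tends to 0.

Receiver 2 outputs $Q$, so $D_2=\epsilon$. Receiver 1 estimates $S_1(J)$ linearly from $V_1-U_c$ and outputs zero in the other positions. Thus

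$$N_2D_2^{-m}\to\frac{e^{\Lambda-1}}\eta,\qquad m\delta\to(\rho+\tau\omega)^2\frac{\Lambda^2}{\Lambda+\eta}.\tag{20}$$

*Step 3: the cost of separation.* For any $\nu$ in (2), put $x=\nu\sqrt\delta$ and $y=(1-\nu\rho)\sqrt\delta/\tau$. Then $\rho x+\tau y=\sqrt\delta$, and

$$X_1=\frac1{1-x^2-y^2}\ge e^{x^2+y^2},\qquad D_2X_2=\frac{1-x^2}{1-x^2-y^2}\ge e^{y^2}.$$

By Cauchy–Schwarz, $wx^2+y^2\ge\delta/(\rho^2/w+\tau^2)$. The weighted arithmetic–geometric mean inequality applied to (1) now gives

$$P_{\rm sep}+1\ge e^{H(w)}(1-N_2)^w\,(N_2D_2^{-m})^{\bar w}\exp\frac{m\delta}{\rho^2/w+\tau^2}.$$

This bound is continuous in $(D_1,D_2)$, so the approximation in Lemma 4 does not affect it. By (20), the last exponent tends to

$$(w+\omega^2)\frac{\Lambda^2}{\Lambda+\eta}\ge(w+\omega^2)(\Lambda-\eta)=(w+\omega^2)\Lambda-w.$$

Dividing by (19), we find

$$\liminf_{m\to\infty}\frac{P_{\rm sep}+1}{P+1}\ge e^{H(w)}\eta^w\frac\Lambda{\Lambda+\eta}.$$

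Let $\Lambda\to\infty$, which also sends the limit in (19) to infinity. This proves the first inequality of the theorem.

For the second, consider $H(w)-w\ln(1+w/t^2)$ at $w=\rho/(1+\rho)$. Its value there is $\ln(1+\rho)$, and its derivative is $-(1-\rho)\ne0$. The maximum is therefore strictly larger. ∎

For example, at $\rho=0.2$ the bound in Theorem 3 is about 1.227. Taking $w=\rho/\sqrt e$ and combining with Theorem 2 gives, as $\rho\to0$,

$$1+\frac2{\sqrt e}\,\rho-o(\rho)\ \le\ \Gamma^*(\rho)\ \le\ 1+(1+\pi)\rho+o(\rho).$$

Since $2/\sqrt e\approx1.213$, compression raises the penalty already at first order in $\rho$.

## V. Conclusion

For two Gaussian sources with correlation $0<\rho<1$ and bandwidth ratio $\kappa\ge1$, the worst-case power penalty of separation is exactly $1+\rho$. Under sufficiently strong compression the penalty is strictly larger, as source-dependent selection of the analog samples shows. Its supremum over all bandwidth ratios remains below 2 and tends to 1 linearly with $\rho$. We have not determined $\Gamma_\kappa(\rho)$ for any $\kappa<1$, and we do not know whether the lower bound of Theorem 3 equals $\Gamma^*(\rho)$.

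## Appendix A: Proof of Lemma 2

We use two standard facts about square-integrable laws on $\mathbb R^k$.

- *Brenier's theorem* [19]. If the first law has a density, an optimal quadratic coupling is given by the gradient of a convex function. Conversely, every coupling of this form is optimal.
- *Talagrand's inequality* [20]. The minimum of $\|Y-G\|^2$ over couplings is at most $2D(P_Y\|P_G)$.

Let $\psi(\sigma)=\sup\langle C+\sigma G,A'\rangle$, where the supremum is over couplings of $(C,G)$ with a copy $A'$ of $A$. The function $\psi$ is convex and Lipschitz. For $\sigma>0$, the supremum is attained by $A'=\nabla\varphi(C+\sigma G)$ with $\varphi$ convex. Hence $\psi'(\sigma)=\langle G,A'\rangle$ for almost every $\sigma$.

Given $C$, the vector $A'$ is the gradient of a convex function of $G$, so the two are optimally coupled. Apply Talagrand's inequality conditionally on $C$, and average:

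$$\|A'-G\|^2\le\|A'\|^2+k\ln2\pi-2h(A'|C).$$

Rearranging, and using data processing, gives

$$\psi'(\sigma)\ge k-h_0+h(A'|C)\ge k-h_0+h(A)-I(C;C+\sigma G).$$

Integrate over $[0,1]$. The lemma follows from $\psi(0)\ge\langle C,A\rangle$ and $\psi(1)\le\frac12(\|C\|^2+k+\|A\|^2)$. ∎

## Appendix B: Proof of Lemma 3

On the interval for $\nu$ in (2), put $d=1-\nu^2\delta\ge D_2$. We use the weight from the appendix of [1],

$$w(\nu)=\frac{(\rho-\nu\delta)(1-\nu\rho)}{\nu\Delta}.$$

The identity $\nu\Delta=(\rho-\nu\delta)(1-\nu\rho)+(\nu-\rho)d$ shows that $\Delta>0$, that $w(\rho)=1$, and that $0\le w(\nu)<1$ for $\nu>\rho$.

Compare $w$ with the continuous function

$$\tilde w(\nu)=\frac{N_0X_1^b}{N_0X_1^b+N_2X_2^b}\in(0,1).$$

If the two agree at some $\nu$, then (i) holds there. Otherwise $w>\tilde w>0$ on the whole interval. Its right endpoint is then $\nu^*>\rho$, where $X_1=X_2$ and $\tilde w=1-N_2/N_1$. In this case take $\nu=\nu^*$ and lower $N_2$ to $\bar wN_1$. This gives (7), and $\tilde P=N_1(X_1^b-1)$ does not change.

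For the chosen $\nu$, define

$$A=\frac{S_2}{\sqrt d},\qquad B=\sqrt{\frac d\Delta}\Big(S_1-\frac{\rho-\nu\delta}dS_2\Big),\qquad \alpha=\nu\sqrt{\frac\delta d},\qquad \beta=(1-\nu\rho)\sqrt{\frac\delta{d\Delta}}.$$

Then (8) follows by a change of variables, and $\beta>0$ because $w>0$.

By the definition of $w$,

$$w\alpha A+\beta B=\frac{(1-\nu\rho)\sqrt\delta}\Delta\,S_1.$$

So, when $\|F\|^2=k$, the left side of (9) is a decreasing function of $\langle S_1,F\rangle$ alone. To evaluate it at $\langle S_1,F\rangle=k\sqrt\delta$, take $F$ standard Gaussian and let $(S_1,S_2)$ be $\sqrt\delta\,(F,\nu F)$ plus independent Gaussian noise of covariance

$$\begin{pmatrix}D_1&\rho-\nu\delta\\ \rho-\nu\delta&d\end{pmatrix}.$$

This matrix has determinant $\Delta>0$. For this $F$, both squared norms in (9) equal $k$, which proves (9).

Finally, $w\alpha/\beta=(\rho-\nu\delta)/\sqrt\Delta$, and

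$$\rho\Delta-\tau^2(\rho-\nu\delta)=\delta(\nu-\rho)(1-\nu\rho)\ge0.$$

Hence $(\rho-\nu\delta)^2\le\rho(\rho-\nu\delta)\le t^2\Delta$, that is, $\alpha/\beta\le t/w$. ∎

## Appendix C: Proof of Lemma 4

We use the Poisson matching lemma [21, Lemma 2] in the following form. Let $(X,T,Y)$ have finite $I(T;X)$ and $I(T;Y)$. Using a shared Poisson process, an encoder that sees $X$ can select $T$ with exactly the law $P_{T|X}$. If $Y$ is then generated from $(X,T)$, a decoder that sees $Y$ recovers $T$ with error probability at most

$$\mathbb E\min\{1,e^{\iota(T;X)-\iota(T;Y)}\},$$

where $\iota$ denotes information density.

Apply this twice over $n$ groups, with independent processes. The encoder first selects $K^n$ from the source, and the decoder uses $V_1^n$, which receiver 2 can simulate by adding noise. The encoder then selects $Q^n$ from the source and $K^n$, and the decoder uses $(K^n,V_2^n)$. The source, the selections and the channel variables are exactly i.i.d. with the single-letter law. By (18) and the law of large numbers, all error probabilities tend to zero.

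Project each reconstruction onto a ball of radius $c\sqrt k$, where $c^2$ exceeds the per-sample second moments of the single-letter estimates. With probability tending to one, decoding succeeds and the projection changes nothing. On the remaining event, the distortion is at most $2c^2+\frac2k\sum_jS_i(j)^2$, which is uniformly integrable. The expected distortions therefore converge as required.

The power and distortions so obtained are averages over the shared randomness, so time sharing among finitely many realizations approximates them. Replacing each decoder by the conditional mean removes any randomness left at the receivers. ∎
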